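\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{bm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\bbeta}{{\bm{\beta}}}
\newcommand{\balpha}{{\bm{\alpha}}}
\newcommand{\tbeta}{{\tilde{\bm{\beta}}}}
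\newcommand{\gbar}{\bar{\bm{g}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{An Elementary Proof of Semiparametric Efficiency for the\\
  Optimal Covariate Balancing Propensity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The optimal covariate balancing propensity score (oCBPS) of Fan,
  Imai, Lee, Liu, Ning and Yang yields a weighting estimator of the
  average treatment effect. Their main theorem states that its sieve
  version attains the semiparametric efficiency bound. The original
  proof contains eight lemmas and relies on Bernstein inequalities for
  U-statistics and random matrices, covering numbers, and a bracketing
  maximal inequality. We give a proof that uses variance calculations,
  the Cauchy--Schwarz inequality and the contraction principle, followed
  by the classical central limit theorem. It also needs fewer
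  assumptions: the entropy condition is removed, and the number of basis
  functions may be $o(n^{1/2})$ instead of $o(n^{1/3})$. As in the
  original proof, the estimator is the solution of the balancing
  equations near the true propensity score. We show that this solution
  is locally unique, and that other solutions can be inefficient.
\end{abstract}

\section{Introduction}

Consider $n$ independent copies $(T_i,Y_i,\bX_i)$ of $(T,Y,\bX)$, where
$T\in\{0,1\}$ indicates treatment, $\bX\in\mathcal{X}\subseteq\RR^d$
collects the covariates, and $Y=TY(1)+(1-T)Y(0)$ is the observed one of
two potential outcomes. Treatment is strongly ignorable
\citep{RR83}, that is,
\[
  \{Y(1),Y(0)\}\indep T\mid\bX
  \quad\text{and}\quad 0<\pi(\bX):=\PP(T=1\mid\bX)<1.
\]
Write $K(\bX)=\EE\{Y(0)\mid\bX\}$ and $L(\bX)=\EE\{Y(1)-Y(0)\mid\bX\}$.
The target is the average treatment effect $\mu=\EE L(\bX)$, for which
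\citet[Theorem~1]{Hahn98} obtained the semiparametric variance bound
\begin{equation}\label{eq:V}
  V_{\rm opt}=\EE\left[\frac{\Var(Y(1)\mid\bX)}{\pi(\bX)}
  +\frac{\Var(Y(0)\mid\bX)}{1-\pi(\bX)}+\{L(\bX)-\mu\}^2\right].
\end{equation}

Weighting estimators can reach this bound when the weights come from a
series logit fit \citep{HIR03} or from calibration \citep{CYZ16}.
Building on the covariate balancing propensity score of \citet{IR14},
\citet{Fan23} introduced the oCBPS, which fits the propensity score by
balancing one set of functions for $K$ and another for $L$. Their
analysis proceeds from parametric models to Theorem~4.1, which
establishes efficiency without any parametric model and is the subject
of this paper. (We cite their results by the numbering of the arXiv
version.) Its proof uses the inequalities of \citet{Arc95} and
\citet{Tropp15} together with empirical process theory. \citet{WZ20}
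take the same route for minimal dispersion weights.

This paper gives an elementary proof of that theorem, under weaker
conditions. It rests on three observations. First, the balancing
equations can be solved directly by a contraction. This gives existence,
local uniqueness and the rate of convergence in one step, with no
preliminary consistency argument. Second, the solution does not involve
the outcomes, so the effect of estimated weights on the outcome noise
can be bounded by computing a variance. Third, the only other remainder
containing the estimated weights is a product of two small errors, and
the Cauchy--Schwarz inequality handles it within the sample.

Section~\ref{sec:main} states the result and discusses its relation to
earlier work. The complete proof is in Appendices~\ref{app:prelim}
and~\ref{app:proof}. Appendix~\ref{app:disc} examines the scope of the
theorem and is not used in the proof.

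\section{The Nonparametric oCBPS Estimator}\label{sec:main}

Let $\pi(\bx)=J(\psi^*(\bx))$ for a known link $J$ and an unknown
function $\psi^*$. Choose bases $\bB(\bx)\in\RR^\kappa$ for $\psi^*$,
$\bh_1(\bx)\in\RR^{m_1}$ for $K$, and $\bh_2(\bx)\in\RR^{m_2}$ for $L$,
where $m_1+m_2=\kappa$ grows with $n$. Put
$\bh=(\bh_1^\top,\bh_2^\top)^\top$. We omit the argument $\bX$ when no
confusion can arise, write $\PP_n$ for the sample average, and use
$\|\cdot\|$ for the Euclidean and spectral norms. Define the signed
weights
\[
  w(t,v)=\frac{t}{J(v)}-\frac{1-t}{1-J(v)},\qquad
  w_\bbeta=w(T,\bbeta^\top\bB),\qquad w_0=w(T,\psi^*),
\]
and let $\dot w_\bbeta$ and $\dot w_0$ be the corresponding values of
$\partial w/\partial v$. Since $Tw_\bbeta=T/J(\bbeta^\top\bB)$, the
balancing function and the weighting estimator of \citet{Fan23} are
\begin{equation}\label{eq:g}
  \gbar_\bbeta=\PP_n\bg_\bbeta,\quad
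  \bg_\bbeta=\begin{pmatrix} w_\bbeta\,\bh_1\\
                (Tw_\bbeta-1)\,\bh_2\end{pmatrix},
  \qquad\text{and}\qquad
  \tilde\mu_\bbeta=\PP_n(w_\bbeta Y).
\end{equation}
The coefficient $\bbeta$ is fitted by minimizing $\|\gbar_\bbeta\|^2$
over a parameter space $\Theta$. Finally, set
\[
  \bZ=(\bh_1^\top,\,T\bh_2^\top)^\top
  \qquad\text{and}\qquad \Gb=\EE(\dot w_0\bZ\bB^\top).
\]

\subsection{Theoretical Properties}

We work under the following conditions.

\begin{assumption}\label{ass}
  There are constants $C,c_0,\eta>0$ and $r_b,r_h>1/2$, and for each
  $\kappa$ nonrandom vectors $\bbeta^*$ and
  $\balpha^*=(\balpha_1^{*\top},\balpha_2^{*\top})^\top$, with these
  properties.
  \begin{enumerate}
  \item On $\mathcal{X}$, we have
    $|\psi^*-\bbeta^{*\top}\bB|\le C\kappa^{-r_b}$, and the errors
    $\Delta_K=K-\balpha_1^{*\top}\bh_1$ and
    $\Delta_L=L-\balpha_2^{*\top}\bh_2$ satisfy
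    $|\Delta_K|+|\Delta_L|\le C\kappa^{-r_h}$.
  \item If $|v-\bbeta^{*\top}\bB(\bx)|\le\eta$ for some
    $\bx\in\mathcal{X}$, then $c_0\le J(v)\le1-c_0$ and
    $|J'(v)|+|J''(v)|\le C$.
  \item $Y(0)$ and $Y(1)$ have finite second moments.
  \item $\Gb$ is invertible and $\|\Gb^{-1}\|\le C$.
  \item $\|\EE(\bB\bB^\top)\|+\|\EE(\bh\bh^\top)\|\le C$, and
    $\|\bB\|+\|\bh\|\le C\kappa^{1/2}$ on $\mathcal{X}$.
  \end{enumerate}
\end{assumption}

All five conditions come from \citet{Fan23}. Condition~1 is the
approximation hypothesis of their Theorem~4.1. Conditions~3--5 are
Conditions~4--6 of their Assumption~E.1, whose matrix $\Gb^*$ is
$\Gb^\top$. Their Condition~3 bounds $J$ and $J'$ at
$\bbeta^{*\top}\bB(\bx)$ and bounds $J''$ on a neighborhood, which gives
our Condition~2 after decreasing $c_0$ and $\eta$. We do not use their
bracketing entropy condition, the compactness of $\Theta$, or the
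uniqueness of the population minimizer.

\begin{theorem}[Efficiency of the Nonparametric oCBPS Estimator]\label{thm}
  Let Assumption~\ref{ass} hold, with $\kappa=o(n^{1/2})$ and
  $n^{1/\{2(r_b+r_h)\}}=o(\kappa)$. Put
  $a_n=(\kappa/n)^{1/2}+\kappa^{-r_b}$ and
  $\cN_n=\{\bbeta:\|\bbeta-\bbeta^*\|\le\rho_n\}$, where $\rho_n$ is any
  positive sequence with $a_n=o(\rho_n)$ and $\rho_n=o(\kappa^{-1/2})$.
  \begin{enumerate}
  \item With probability tending to one, $\gbar_\bbeta=0$ has exactly
    one solution $\tbeta$ in $\cN_n$. Moreover,
    $\|\tbeta-\bbeta^*\|=O_p(a_n)$.
  \item With $S=w_0(Y-K-TL)+L-\mu$,
    \[
      n^{1/2}(\tilde\mu_\tbeta-\mu)=n^{1/2}\,\PP_nS+o_p(1)
      \ \stackrel{d}{\longrightarrow}\ N(0,V_{\rm opt}).
    \]
  \end{enumerate}
\end{theorem}

Such radii $\rho_n$ exist, because
$\kappa^{1/2}a_n=\kappa n^{-1/2}+\kappa^{1/2-r_b}\to0$.

Theorem~\ref{thm} contains Theorem~4.1 of \citet{Fan23}, which assumes
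$\kappa=o(n^{1/3})$. The estimator in that theorem is specified by their
Lemma~F.7: if there are several global minimizers of
$\|\gbar_\bbeta\|^2$, it is one that solves $\gbar_\bbeta=0$ and lies
within $O_p(a_n)$ of $\bbeta^*$. By part~1, any such estimator equals
$\tbeta$ with probability tending to one.

\begin{remark}[Choice of the minimizer]\label{rem:min}
  A zero of $\gbar_\bbeta$ minimizes $\|\gbar_\bbeta\|^2$ over every set
  that contains it. Hence, if $\cN_n\subseteq\Theta$ for one admissible
  sequence $\rho_n$, then with probability tending to one $\tbeta$ is a
  global minimizer over $\Theta$, and no choice is involved when the
  minimizer is unique. The inclusion holds for large $n$ if, for
  instance, $\Theta=\{\bbeta:\sup_{\bx}|\bbeta^\top\bB(\bx)|\le M\}$
  with $M>\sup_{\bx}|\psi^*(\bx)|$. Lemma~F.7 of \citet{Fan23} likewise
  treats a ball around $\bbeta^*$ as part of $\Theta$, and selects a
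  minimizer in it. Neither convention appears in the statement of their
  theorem, but Appendix~\ref{app:examples} shows that the statement is
  false if either is abandoned.
\end{remark}

\begin{remark}[Smoothness]\label{rem:smooth}
  Suppose $r_b=r_h=s/d$, as for H\"older functions of smoothness $s$.
  The two growth conditions on $\kappa$ are then compatible whenever
  $s/d>1/2$, whereas $\kappa=o(n^{1/3})$ forces $s/d>3/4$. Both
  thresholds are subject to Condition~4, which is a real restriction on
  the pair $(\bh_1,\bh_2)$; see Appendix~\ref{app:jacobian}.
\end{remark}

\subsection{Comparison with Related Proofs}

The only earlier proof of this theorem that we know of is the original
one. It first studies the criterion $\|\gbar_\bbeta\|^2$ uniformly over
$\Theta$ as a U-statistic, and then derives consistency and a rate
(Lemmas~F.1, F.2, F.6 and F.7). One contraction replaces these steps.
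It controls sample matrices with the matrix Bernstein inequality
(Lemmas~F.3--F.5), where we use the variance of a sample mean. Its
expansion of $\tbeta$ (Lemma~F.8) is not needed. Finally, it bounds four
remainders by suprema of empirical processes. Our
identity~\eqref{eq:identity} regroups that decomposition into three
remainders, each of which is bounded in one line.

The individual devices are known. Conditioning on the treatments and
covariates is a standard way to analyze weights that ignore the
outcomes; see \citet{AIW18}, \citet{HW21} and the review of
\citet{BFHZ21}. The second moment bound for sample Gram matrices is that
of \citet{Newey97}. The contraction is the one in the usual proof of the
inverse function theorem, a theorem that \citet{Foutz77} used to obtain
locally unique roots of likelihood equations. Our contribution is to
show that these devices suffice for the oCBPS theorem.

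Related efficiency results concern other estimators. The weights of
\citet{CYZ16}, \citet{WZ20} and \citet{HW21} solve convex programs, and
the last two papers impose entropy or Donsker conditions. Closest in
spirit is the recent work of \citet{HD26}, who derive the efficiency of
least-squares sieve imputation from exact balance and a product of
approximation errors. Their weights have a closed form. The oCBPS
equations are nonlinear and their Jacobian need not be symmetric or
definite, so these results do not apply to them.

\section{Conclusion}

The efficiency of the nonparametric oCBPS estimator follows from three
properties of its weights: they balance the chosen bases exactly, they
are close to the true inverse probability weights, and they do not use
the outcomes. A single fixed point argument delivers all three. We use
the condition $\kappa=o(n^{1/2})$ for the convergence of sample matrices
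and for the uniform consistency of the weights, and we do not know
whether it is sharp under Assumption~\ref{ass}.

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Arcones(1995)]{Arc95}
Arcones, M.~A. (1995). A Bernstein-type inequality for U-statistics and
U-processes. \emph{Statistics \& Probability Letters} \textbf{22},
239--247.

\bibitem[Athey et~al.(2018)]{AIW18}
Athey, S., Imbens, G.~W. and Wager, S. (2018). Approximate residual
balancing: debiased inference of average treatment effects in high
dimensions. \emph{Journal of the Royal Statistical Society, Series B}
\textbf{80}, 597--623.

\bibitem[Ben-Michael et~al.(2021)]{BFHZ21}
Ben-Michael, E., Feller, A., Hirshberg, D.~A. and Zubizarreta, J.~R.
(2021). The balancing act in causal inference. arXiv:2110.14831.

\bibitem[Chan et~al.(2016)]{CYZ16}
Chan, K.~C.~G., Yam, S.~C.~P. and Zhang, Z. (2016). Globally efficient
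non-parametric inference of average treatment effects by empirical
balancing calibration weighting. \emph{Journal of the Royal Statistical
Society, Series B} \textbf{78}, 673--700.

\bibitem[Fan et~al.(2023)]{Fan23}
Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y. and Yang, X. (2023).
Optimal covariate balancing conditions in propensity score estimation.
\emph{Journal of Business \& Economic Statistics} \textbf{41}, 97--110.
arXiv:2108.01255.

\bibitem[Foutz(1977)]{Foutz77}
Foutz, R.~V. (1977). On the unique consistent solution to the likelihood
equations. \emph{Journal of the American Statistical Association}
\textbf{72}, 147--148.

\bibitem[Hahn(1998)]{Hahn98}
Hahn, J. (1998). On the role of the propensity score in efficient
semiparametric estimation of average treatment effects.
\emph{Econometrica} \textbf{66}, 315--331.

\bibitem[Han and Ding(2026)]{HD26}
Han, F. and Ding, P. (2026). Imputation is all you need: double
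robustness, semiparametric efficiency, and automatic covariate balance
for estimating the average treatment effect. arXiv:2609.38692.

\bibitem[Hirano et~al.(2003)]{HIR03}
Hirano, K., Imbens, G.~W. and Ridder, G. (2003). Efficient estimation of
average treatment effects using the estimated propensity score.
\emph{Econometrica} \textbf{71}, 1161--1189.

\bibitem[Hirshberg and Wager(2021)]{HW21}
Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear
estimation. \emph{Annals of Statistics} \textbf{49}, 3206--3227.

\bibitem[Imai and Ratkovic(2014)]{IR14}
Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score.
\emph{Journal of the Royal Statistical Society, Series B} \textbf{76},
243--263.

\bibitem[Newey(1997)]{Newey97}
Newey, W.~K. (1997). Convergence rates and asymptotic normality for
series estimators. \emph{Journal of Econometrics} \textbf{79}, 147--168.

\bibitem[Rosenbaum and Rubin(1983)]{RR83}
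Rosenbaum, P.~R. and Rubin, D.~B. (1983). The central role of the
propensity score in observational studies for causal effects.
\emph{Biometrika} \textbf{70}, 41--55.

\bibitem[Tropp(2015)]{Tropp15}
Tropp, J.~A. (2015). An introduction to matrix concentration
inequalities. \emph{Foundations and Trends in Machine Learning}
\textbf{8}, 1--230.

\bibitem[Wang and Zubizarreta(2020)]{WZ20}
Wang, Y. and Zubizarreta, J.~R. (2020). Minimal dispersion approximately
balancing weights: asymptotic properties and practical considerations.
\emph{Biometrika} \textbf{107}, 93--105.

\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Material}

\section{Preliminaries}\label{app:prelim}

Write $\|f\|_n^2=\PP_nf^2$ and $\delta_n=\kappa^{1/2}\rho_n$, so that
$\delta_n\to0$. The symbol $\lesssim$ hides a nonrandom constant
depending only on the constants in Assumption~\ref{ass}, and $n$ is
taken sufficiently large.

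\paragraph{The weights.}
For $\bbeta\in\cN_n$, Conditions~1 and~5 place both
$\bbeta^\top\bB(\bx)$ and $\psi^*(\bx)$ within $\eta$ of
$\bbeta^{*\top}\bB(\bx)$. On that interval, $w(t,\cdot)$ and its first
two derivatives are bounded by Condition~2. Thus
$|w_0|+|\dot w_0|\lesssim1$ and
\begin{equation}\label{eq:lip}
  |w_\bbeta-w_0|+|\dot w_\bbeta-\dot w_0|
  \ \lesssim\ |(\bbeta-\bbeta^*)^\top\bB|+\kappa^{-r_b}
  \ \lesssim\ \delta_n,\qquad \bbeta\in\cN_n.
\end{equation}
Also, since $\EE(T\mid\bX)=J(\psi^*)$,
\begin{equation}\label{eq:true}
  \EE(w_0\mid\bX)=0\qquad\text{and}\qquad\EE(Tw_0\mid\bX)=1.
\end{equation}
In particular the vector $\bg_0$, defined by \eqref{eq:g} with $w_0$ in
place of $w_\bbeta$, has mean zero.

\paragraph{Sample averages.}
For a random vector or matrix $\Ab$, summing the variances of the
entries gives $\EE\|\PP_n\Ab-\EE\Ab\|_F^2\le\EE\|\Ab\|_F^2/n$, where the
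Frobenius norm $\|\cdot\|_F$ dominates $\|\cdot\|$. By Condition~5, the
vectors $\bg_0$, $\bB$ and $\bZ$ have length $\lesssim\kappa^{1/2}$.
Therefore $\|\PP_n\bg_0\|=O_p\{(\kappa/n)^{1/2}\}$ and
\begin{equation}\label{eq:lln}
  \|\PP_n\Ab-\EE\Ab\|=O_p(\kappa n^{-1/2})=o_p(1)
  \qquad\text{for }\Ab=\bB\bB^\top,\ \bZ\bZ^\top,\ \dot w_0\bZ\bB^\top.
\end{equation}
Condition~5 bounds $\|\EE(\bB\bB^\top)\|$, and it bounds
$\|\EE(\bZ\bZ^\top)\|$ because
$(\bu^\top\bZ)^2\le2(\bu_1^\top\bh_1)^2+2(\bu_2^\top\bh_2)^2$ for
$\bu=(\bu_1^\top,\bu_2^\top)^\top$. So
$\|\PP_n(\bB\bB^\top)\|+\|\PP_n(\bZ\bZ^\top)\|\lesssim1$ on an event
$E_n$ whose probability tends to one. On $E_n$, for all vectors $\bv$
and all functions $f$,
\begin{equation}\label{eq:gram}
  \|\bv^\top\bB\|_n\lesssim\|\bv\|
  \qquad\text{and}\qquad
  \|\PP_n(f\bZ)\|=\sup_{\|\bu\|=1}\PP_n(f\,\bu^\top\bZ)\lesssim\|f\|_n,
\end{equation}
the last step being the Cauchy--Schwarz inequality. Combining
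\eqref{eq:lip} with \eqref{eq:gram}, we have on $E_n$
\begin{equation}\label{eq:l2}
  \|w_\bbeta-w_0\|_n\lesssim\|\bbeta-\bbeta^*\|+\kappa^{-r_b},
  \qquad\bbeta\in\cN_n.
\end{equation}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

\begin{proof}[Proof of part 1]
By \eqref{eq:g}, $\gbar_\bbeta=\PP_n\bg_0+\PP_n\{(w_\bbeta-w_0)\bZ\}$.
Hence \eqref{eq:gram} and \eqref{eq:l2} give
$\|\gbar_{\bbeta^*}\|=O_p(a_n)$. The Jacobian of $\gbar_\bbeta$ is
$\Gb_n(\bbeta)=\PP_n(\dot w_\bbeta\bZ\bB^\top)$. On $E_n$, uniformly
over $\bbeta\in\cN_n$ and unit vectors $\bv$, the bounds \eqref{eq:lip},
\eqref{eq:lln} and \eqref{eq:gram} yield
\[
  \|\{\Gb_n(\bbeta)-\Gb\}\bv\|
  \le\|\PP_n\{(\dot w_\bbeta-\dot w_0)(\bv^\top\bB)\bZ\}\|
     +\|\PP_n(\dot w_0\bZ\bB^\top)-\Gb\|
  \lesssim\delta_n+o_p(1).
\]
The zeros of $\gbar_\bbeta$ are the fixed points of
$\Phi(\bbeta)=\bbeta-\Gb^{-1}\gbar_\bbeta$, whose derivative is
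$\Gb^{-1}\{\Gb-\Gb_n(\bbeta)\}$. By Condition~4 and $a_n=o(\rho_n)$,
with probability tending to one,
\begin{equation}\label{eq:event}
  \sup_{\bbeta\in\cN_n}\|\Phi'(\bbeta)\|\le\frac12
  \qquad\text{and}\qquad
  \|\Phi(\bbeta^*)-\bbeta^*\|\le\frac{\rho_n}{2}.
\end{equation}
On this event $\Phi$ is $1/2$-Lipschitz on the closed ball $\cN_n$ and
maps it into itself. It therefore has exactly one fixed point $\tbeta$
in $\cN_n$. From
$\|\tbeta-\bbeta^*\|\le\frac12\|\tbeta-\bbeta^*\|
+\|\Phi(\bbeta^*)-\bbeta^*\|$ we obtain
$\|\tbeta-\bbeta^*\|\le2\|\Gb^{-1}\gbar_{\bbeta^*}\|=O_p(a_n)$.
\end{proof}

\begin{proof}[Proof of part 2]
Set $\tbeta=\bbeta^*$ when \eqref{eq:event} fails, which does not affect
the claim, and write $\tilde w=w_\tbeta$. On \eqref{eq:event}, $\tbeta$
is the limit of the iterates of $\Phi$ started at $\bbeta^*$. Thus
$\tbeta$ always lies in $\cN_n$ and is a measurable function of
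$\mathcal{D}=(T_i,\bX_i)_{i\le n}$.

Let $\varepsilon=Y-K-TL$ and $\Delta=\Delta_K+T\Delta_L$, so that
$Y=\balpha^{*\top}\bZ+\Delta+\varepsilon$. The equation
$\balpha^{*\top}\gbar_\tbeta=0$ reads
$\PP_n(\tilde w\,\balpha^{*\top}\bZ)=\PP_n(L-\Delta_L)$. Hence, on
\eqref{eq:event},
\begin{equation}\label{eq:identity}
  \tilde\mu_\tbeta-\mu=\PP_nS
  +\underbrace{\PP_n\{(\tilde w-w_0)\varepsilon\}}_{R_1}
  +\underbrace{\PP_n\{(\tilde w-w_0)\Delta\}}_{R_2}
  +\underbrace{\PP_n(w_0\Delta-\Delta_L)}_{R_3}.
\end{equation}
Given $\mathcal{D}$, the weights are fixed, while the $\varepsilon_i$
are independent and, by ignorability, have mean zero. The cross terms in
$\EE R_1^2$ therefore vanish, and \eqref{eq:lip} and Condition~3 give
\[
  n\,\EE R_1^2=\EE\,\PP_n\{(\tilde w-w_0)^2\varepsilon^2\}
  \lesssim\delta_n^2\,\EE\varepsilon^2\to0.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:l2}, part~1 and Condition~1,
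\[
  n^{1/2}|R_2|\le n^{1/2}\|\tilde w-w_0\|_n\|\Delta\|_n
  =O_p\big(\kappa^{1/2-r_h}+n^{1/2}\kappa^{-r_b-r_h}\big)=o_p(1).
\]
The summands of $R_3$ are i.i.d.\ and have mean zero by \eqref{eq:true},
so
\[
  n\,\EE R_3^2=\EE(w_0\Delta-\Delta_L)^2\lesssim\kappa^{-2r_h}\to0.
\]
This proves the expansion. Finally, $S=w_0\varepsilon+L-\mu$ does not
depend on $n$. As $\EE(\varepsilon\mid T,\bX)=0$, it has mean zero and
finite variance $\EE(w_0^2\varepsilon^2)+\EE(L-\mu)^2$, which equals
\eqref{eq:V}. The central limit theorem completes the proof.
\end{proof}

\section{Discussion of the Conditions in Section~\ref{sec:main}}
\label{app:disc}

\subsection{The Parameter Space and the Choice of Minimizer}
\label{app:examples}

One construction shows that both conventions in Remark~\ref{rem:min} are
needed. Let $X\sim{\rm Unif}[0,4)$, $T\sim{\rm Bernoulli}(1/2)$ and
$\varepsilon\sim N(0,1)$ be independent. Let
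$Y(0)=Y(1)=K(X)+\varepsilon$, where $K$ is smooth and vanishes outside
$[0,1]$. Then $\mu=0$ and $V_{\rm opt}=4$. Take the logistic link,
$\bbeta^*=0$ and $\kappa=\lceil n^{1/4}\rceil$.

Divide $[0,1)$ into $\kappa-1$ equal cells, and let $\bh_1$ consist of
their indicators multiplied by $\kappa^{1/2}$. Put
$\bB(x)=(\bh_1(x)^\top,\lfloor x\rfloor)^\top$. Let the scalar $h_2$
equal $0$, $64+8\kappa^{-4}$, $-40$ and $8$ on the four successive unit
intervals. For $j<\kappa$, the $j$th entry of $\EE\bg_\bbeta$ is
$-\kappa^{1/2}\sinh(\kappa^{1/2}\beta_j)/\{4(\kappa-1)\}$. The last
entry is
\[
  p(t)=(t-1)\{(t-2)^2+\kappa^{-4}\},\qquad t=e^{-\beta_\kappa}.
\]
So $\bbeta=0$ is the only population root, and $\Gb$ is diagonal with
entries at most $-1/4$. On the box
$\Theta_0=[-\kappa^{-1/2},\kappa^{-1/2}]^{\kappa-1}\times[-1,1]$ we have
$|\bbeta^\top\bB|\le3$. Consequently the stated hypotheses of
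Theorem~4.1 in \citet{Fan23} hold, with $r_b=2$ and $r_h=1$, for every
compact $\Theta\subseteq\Theta_0$ having $0$ in its interior.

\paragraph{A parameter space that is too small.}
Take $K\not\equiv0$ and $\Theta=\{\|\bbeta\|\le1/n\}$. Then
$|w_\bbeta-w_0|\lesssim\kappa^{1/2}/n$ on $\Theta$. Every minimizer
therefore gives the estimate $\PP_n(w_0Y)+o_p(n^{-1/2})$, whose
asymptotic variance is $4+4\EE K^2>V_{\rm opt}$.

\paragraph{A distant minimizer.}
Take $K\equiv0$ and $\Theta=\Theta_0$. The last entry of $\gbar_\bbeta$
is a polynomial $p_n(t)$ in $t$ alone, and the other entries do not
involve $t$. The value $p_n(2)$ is an average of bounded i.i.d.\
variables with mean $\kappa^{-4}\le1/n$ and variance bounded away from
zero. Hence $\PP\{p_n(2)<0\}\to1/2$, while $p_n(5/2)\to3/8$ in
probability. On the event $\{p_n(2)<0<p_n(5/2)\}$, replace the last
coordinate of $\tbeta$ by $-\log t$, where $t$ is the smallest root of
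$p_n$ in $(2,5/2)$. Otherwise leave $\tbeta$ unchanged. With probability
tending to one, the resulting $\hat\bbeta$ is a global minimizer over
$\Theta$.

Given $\mathcal{D}$, the variable $n^{1/2}\tilde\mu_{\hat\bbeta}$ is
centered normal with variance $\PP_nw_{\hat\bbeta}^2$. Off the above
event this variance is $4+o_p(1)$. For fixed $t\ge2$ and
$j=\lfloor X\rfloor\ge1$,
\[
  \EE(w_\bbeta^2\mid X)=\tfrac12\{(1+t^j)^2+(1+t^{-j})^2\}\ge45/8.
\]
The corresponding sample averages converge uniformly over $t\in[2,5/2]$,
since they involve finitely many powers of $t$. On the event, the
variance is thus at least
$\frac14\cdot4+\frac34\cdot\frac{45}{8}-o_p(1)$, and this constant
exceeds $5$. So $n^{1/2}\tilde\mu_{\hat\bbeta}$ does not converge in
distribution to $N(0,4)$.

\subsection{The Nonsingularity Condition}\label{app:jacobian}

Condition~4, which we share with \citet{Fan23}, limits the overlap
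between the two outcome bases. Conditioning on $\bX$ gives
\[
  \Gb^\top\bu=-\EE\left[\frac{J'(\psi^*)}{\pi(1-\pi)}
  \{\bu_1^\top\bh_1+(1-\pi)\bu_2^\top\bh_2\}\bB\right].
\]
Under Assumption~\ref{ass} it follows that
$\|\bu\|^2\lesssim\EE\{\bu_1^\top\bh_1+(1-\pi)\bu_2^\top\bh_2\}^2$. If
$\bu_2^\top\bh_2\equiv1$, then $\|\bu_2\|$ is bounded away from zero by
Condition~5. The inequality therefore fails when the span of $\bh_2$
contains the constants and the span of $\bh_1$ approximates $1-\pi$ in
mean square. In particular, neither theorem allows $\bh_1$ and $\bh_2$
both to be full spline bases in all the covariates.

This restriction disappears if each treatment arm has its own
coefficients. Take $\bh_1=\bh_2=\bb$ and
$\bB=(T\bb^\top,(1-T)\bb^\top)^\top$, which gives a calibration
estimator of the type studied by \citet{CYZ16}.
Appendices~\ref{app:prelim} and~\ref{app:proof} apply unchanged, because
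they never use that $\bB$ depends on $\bX$ alone. Now
\[
  \Gb=\begin{pmatrix}\mathbf{I}&\mathbf{I}\\
       \mathbf{I}&\mathbf{0}\end{pmatrix}\EE(\dot w_0\bB\bB^\top).
\]
If $J'(\psi^*)$ and the smallest eigenvalue of $\EE(\bb\bb^\top)$ are
bounded below by positive constants, then Condition~4 holds, since
$-\dot w_0\ge J'(\psi^*)$ and
$\lambda_{\min}\{\EE(\bB\bB^\top)\}\ge
c_0\lambda_{\min}\{\EE(\bb\bb^\top)\}$. For this variant, the threshold
$s/d>1/2$ of Remark~\ref{rem:smooth} is available with a single common
basis.

\end{document}
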